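# A Subquadratic Bound on the Projected Chvátal Rank through Binarization of Slacks

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil gave a compact extended formulation of a rational polyhedron $P\subseteq\mathbb R^n_+$, with integer data bounded by $\theta$, for which $O(n^4\log^2(n\theta))$ rounds of the Chvátal procedure yield the integer hull in the original variables. For every pointed rational polyhedron, we construct in polynomial time an extended formulation whose closure projects onto the integer hull after $O(n^2\log^{3/2}(2n\Delta))$ rounds, where $\Delta$ is the largest absolute subdeterminant of the constraint matrix. This bound is $O(n^{7/2}\log^{3/2}(2n\theta))$, and it does not depend on the right-hand side. In contrast, we show that logarithmic binarization can require $\Omega(\log^2\theta)$ rounds in dimension nine. If $P$ has no integer point, our formulation becomes empty after $2n+3$ rounds.

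Key words: Chvátal rank, extended formulation, binarization, lattice transference, discrepancy

---

## 1. Introduction

Let $P=\{x\in\mathbb R^n:Ax\le b\}$, where $(A,b)$ has integer entries of absolute value at most $\theta$, and let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. The *Chvátal closure* $P'$ consists of the points that satisfy $\alpha x\le\lfloor\beta\rfloor$ whenever $\alpha$ is integral and $\alpha x\le\beta$ holds on $P$. We write $P^{(t)}$ for the result of $t$ rounds of this operation. Chvátal (1973) and Schrijver (1980) proved that $P^{(t)}=P_I$ for some $t$. The least such $t$, the *Chvátal rank*, can be exponential in the input size. In the 0-1 cube it is much smaller: Eisenbrand and Schulz (2003) bounded it by $O(n^2\log n)$, and Del Pia (2026) recently obtained $O(n^2)$, matching the lower bound of Rothvoß and Sanità (2013).

Cornuéjols and Patil (2024) carried the bound for the cube over to general polyhedra by writing the variables in binary. Their compact extended formulation has $O(n^2\log(n\theta))$ binary variables and gives a bound of $O(n^4\log^2(n\theta))$ rounds. Del Pia's theorem removes the logarithmic factor that the Eisenbrand–Schulz bound contributes to this argument, but the result remains quadratic in the number of bits. For the stronger split cuts, Bhardwaj and Narayanan (2026) proved a polynomial bound without additional variables.

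In this note, an *extended formulation* of $P$ is a rational polyhedron $R\subseteq\mathbb R^{n+n'}$ with
$$\operatorname{proj}_xR=P\qquad\text{and}\qquad\operatorname{proj}_x(R\cap\mathbb Z^{n+n'})=P\cap\mathbb Z^n .$$
It is *compact* if its encoding size is polynomial in that of $(A,b)$. Its *projected Chvátal rank* is the least $t$ with $\operatorname{proj}_xR^{(t)}=P_I$. This is the conclusion reached in the proof of Theorem 3 of Cornuéjols and Patil (2024), and it is the quantity that we bound. It can be smaller than the rank of $R$ in its own space, about which we make no claim unless $P_I=\emptyset$.

Suppose that $A$ has rank $n$, as it does when the system includes $x\ge0$. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. We construct, in polynomial time, an extended formulation of projected Chvátal rank
$$O\big(n^2\log^{3/2}(2n\Delta)\big),\qquad\text{and hence}\qquad O\big(n^{7/2}\log^{3/2}(2n\theta)\big).$$
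Partial progress comes at a rate that does not depend on the data at all. If $P_I\neq\emptyset$, then $O(nt^{3/2})$ rounds divide the additive integrality gap of every bounded objective by at least $2^t$.

The main idea is to binarize a small set of integer points that includes the vertices of $P_I$, and to recover the other points as convex combinations. Each point of this set is determined by $2n$ choices from lists of polynomial length. The choices rest on the reflection argument by which Hayes and Larman (1983) and Cook et al. (1992) counted the vertices of integer hulls. To exclude the unwanted points by linear constraints, we certify the absence of short lattice vectors through the dual lattice, an idea that goes back to Lagarias et al. (1990). We then run the scaling argument of Eisenbrand and Schulz (2003) on the digits of the slacks. Since few points remain, the bit-by-bit rounding of Lovász et al. (1986) makes each scaling step cheap.

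Section 2 shows that no analysis of logarithmic binarization can lower the exponent of $\log\theta$. Section 3 contains the new formulation and the main theorem, and Section 4 treats integer-free polyhedra. Throughout, $\log$ is the logarithm in base 2.

## 2. The Limits of Logarithmic Binarization: A Motivating Example

The logarithmic binarization $P_{\mathcal B}$ of a polytope $P\subseteq\mathbb R^n_+$ adds variables $z_{ij}\in[0,1]$ and equations $x_i=\sum_j2^jz_{ij}$; see Dash et al. (2018) for this and other schemes. Our example is a version of Chvátal's triangle in which the height is replaced by a linear form. For integers $k$ and $2^{k-1}\le a<2^k$, put $\theta=2^{2k+1}$ and
$$s(x)=x_1+x_2-x_3-x_4+a(x_5+x_6-x_7-x_8).$$
Let $P\subseteq\mathbb R^9_+$ be defined by
$$s(x)\le\theta x_9,\quad s(x)\le\theta(1-x_9),\quad x_1,\dots,x_4\le2^{2k+1}-1,\quad x_5,\dots,x_8\le2^{k+1}-1,\quad x_9\le1.$$
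An integer point within these bounds lies in $P$ exactly when $s(x)\le0$. The following proof uses the method of Rothvoß and Sanità (2013), who follow a fractional point as it moves toward the center of the cube.

**Theorem 1.** *For every sufficiently large $k$ there is a choice of $a$ for which $P_{\mathcal B}$ has projected Chvátal rank $\Omega(\log^2\theta)$.*

*Proof.* For a constant $\kappa>0$, let $\mathcal U$ be the set of integers $\sum_{j=0}^{2k}\delta_j2^j$ with $\delta\in\mathbb Z^{2k+1}$ and $\|\delta\|_1\le24\kappa k$. With $d=\lfloor24\kappa k\rfloor$ we have $|\mathcal U|\le2^d\binom{2k+1+d}{d}$. Fix $\kappa$ so small that $|\mathcal U|\le2^{k/10}$ for all large $k$. We can then choose $a$ so that
$$|a/2^k-u'/u|>16\cdot2^{-k/4}\qquad\text{for all }u,u'\in\mathcal U,\ u\ne0,\tag{1}$$
because at most $2^{k/5}(32\cdot2^{3k/4}+1)<2^{k-1}$ values of $a$ violate this condition.

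We substitute for $x$ and work with the digit vector $z$. Let $z^\circ$ have all entries $1/2$. It is the midpoint of two integer points of $P_{\mathcal B}$. Let $z(\varepsilon)$ be obtained from $z^\circ$ by adding $\varepsilon$ to $z_{1,2k}$. For $0<\varepsilon\le1/2$, this point lies in $P_{\mathcal B}$ and has $s>0$.

We claim that if $z(\varepsilon)\in P_{\mathcal B}^{(t)}$ and $2^{-k/2}\le\varepsilon\le2^{-k/4}$, then $z(\varepsilon')\in P_{\mathcal B}^{(t+1)}$ for $\varepsilon'=(1-\frac1{\kappa k})\varepsilon$. Starting from $\varepsilon=2^{-k/4}$, the claim can be applied $\lfloor\kappa k^2/8\rfloor$ times, which proves the theorem.

Suppose that a Chvátal cut $gz\le\gamma$ for $P_{\mathcal B}^{(t)}$ is violated by $z(\varepsilon')$. Put $E=\gamma-gz^\circ\ge0$ and $u=g_{1,2k}$. Then $\varepsilon'u>E$ and $\varepsilon u<E+1$. It follows that
$$E+1<\kappa k\qquad\text{and}\qquad0<u<\kappa k2^{k/2}.$$
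If a 0-1 vector $z$ has $s=0$, then both $z$ and $\mathbf 1-z$ are feasible, so $|gz-gz^\circ|\le E$. This applies to the zero vector too. Hence $|gz|\le2E$ for every 0-1 vector with $s=0$.

Let $G_i(X)$ be the sum of the coefficients $g_{ij}$ over the nonzero binary digits $j$ of $X$. For $0\le X<2^{2k}$, consider the three points with $(x_1,x_3,x_4)$ equal to $(2X,X,X)$, $(X,X,0)$ and $(X,0,X)$, and all other coordinates zero. They give $|G_1(2X)-2G_1(X)|\le6E$.

Set $\delta_0=g_{1,0}$ and $\delta_j=g_{1,j}-2g_{1,j-1}$. Choosing the digits of $X$ according to the signs of the $\delta_j$ gives $\sum_{j\ge1}|\delta_j|\le12E$. Moreover,
$$u=\sum_j\delta_j2^{2k-j}\qquad\text{and}\qquad g_{1,j}-2^{j-2k}u=-\sum_{i>j}2^{j-i}\delta_i.$$
Summing absolute values over $j$, we obtain
$$|G_1(X)-2^{-2k}uX|\le12E\qquad(0\le X<2^{2k+1}).\tag{2}$$
In particular $|\delta_0|\le12E+1$, so $u\in\mathcal U$.

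Now put $u'=g_{5,k}$. The points with $(x_1,x_5,x_7)=(a2^k,0,2^k)$ and $(0,2^k,2^k)$ give $|G_1(a2^k)-u'|\le4E$. By (2), $|ua/2^k-u'|\le16E$. Thus $|u'|\le2^k$, and the preceding argument, applied to $x_5,x_7,x_8$, shows that $u'\in\mathcal U$. But $|a/2^k-u'/u|\le16E/u\le16\varepsilon'$, which contradicts (1). $\square$

The proof is unaffected by surplus digits or by the recession variables in the formulation of Cornuéjols and Patil (2024), since these can be kept at zero. A bound that is subquadratic in $\log\theta$ therefore needs a different formulation.

## 3. A Subquadratic Bound using Binarized Slacks

From now on $P=\{x\in\mathbb R^n:Ax\le b\}$ is nonempty, and $A$ is an integral matrix of rank $n$ with rows $a_1,\dots,a_m$. We write
$$y_i(x)=b_i-a_ix\qquad\text{and}\qquad N=\log(2n\Delta).$$
We will use the identity $F^{(t)}=F\cap Q^{(t)}$, which holds for every face $F$ of a rational polyhedron $Q$ (Schrijver 1986, Section 23.1). We also need two known results.

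**Theorem 2 (Cook et al. (1986); see Schrijver (1986), Theorems 17.1, 17.2 and 17.4).** *Suppose that $P_I\neq\emptyset$.*

*(a) The vertices of $P_I$ have entries of absolute value at most $(n+1)\Delta'$, where $\Delta'$ is the largest absolute subdeterminant of $[A\ b]$.*

*(b) If $\max_Pcx$ is finite, then $\max_Pcx-\max_{P_I}cx\le n\Delta\|c\|_1$.*

*(c) $P_I$ is described by inequalities $cx\le\delta$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le n^{2n}\Delta^n$.*

For a rational $n\times n$ matrix $G$, let $\operatorname{sv}(G)=\min\{\|Gu\|_2:u\in\mathbb Z^n\setminus\{0\}\}$. The next statement is the transference theorem for the lattice $G\mathbb Z^n$ and its dual.

**Theorem 3 (Banaszczyk (1993)).** *If $G$ is nonsingular, there are linearly independent $\pi^1,\dots,\pi^n\in\mathbb Z^n$ with $\|G^{-\top}\pi^k\|_2\le n/\operatorname{sv}(G)$ for all $k$.*

We now describe the building block of the formulation. Let $U=(2n\theta)^{n+2}$, and let $K$ be the least integer with $2^K>2n\theta U$. Then $n\Delta\le U<2^K$. The vertices of $P$ and of $P_I$ lie in $[-U,U]^n$, and on this box every slack is at most $2^K-1$. Put
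$$q=4n^6,\qquad B=m(K+1)q,\qquad M=8n^2\theta\,2^{2K},\qquad\Xi=\{2^{-p}e_j:1\le j\le n,\ 1\le p\le2K\},$$
where $e_j$ is the $j$th unit vector. Let $S$ be the polytope defined by the following constraints, for $1\le i\le m$, $1\le j\le n$, $0\le\ell\le K$ and $\xi\in\Xi$:
$$Av\le b,\qquad-U\le v_j\le U,\tag{3}$$
$$\sigma\ge0,\qquad\sum_{i,\ell}\sigma_{ji\ell}=1,\qquad y_i(v)\le2^\ell-1+2^K(1-\sigma_{ji\ell}),\tag{4}$$
$$\varphi\ge0,\qquad\sum_{r=0}^{q-1}\varphi_{jr}=1,\qquad v_j=q\bar v_j+\sum_{r=0}^{q-1}r\varphi_{jr},\tag{5}$$
$$\Big\|M(w^\xi-\xi)-\sum_i\mu^\xi_ia_i^\top\Big\|_\infty\le n\theta,\qquad|\mu^\xi_i|\le Mn^3\sum_{j,\ell}2^{-\ell}\sigma_{ji\ell},\tag{6}$$
$$y_{i0}=y_i(v),\quad z\ge0,\quad\sum_{d=0}^{B-1}z_{ipd}=1,\quad y_{ip}=By_{i,p+1}+\sum_{d=0}^{B-1}dz_{ipd}\quad(0\le p<K),\tag{7}$$
$$0\le\zeta_{ip}\le1,\qquad\zeta_{ip}\le y_{ip}\le2^K\zeta_{ip}\quad(0\le p\le K).\tag{8}$$
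The variables are $v,\bar v,w^\xi\in\mathbb R^n$, $\mu^\xi\in\mathbb R^m$, and $\sigma,\varphi,y_{ip},z,\zeta$. All of them are treated as integer variables.

Constraints (4) select $n$ rows and a bound on the slack of each, and (5) records $v$ modulo $q$. Constraints (6) will exclude selections that leave room for a short lattice vector. Constraints (7) and (8) expand the slacks in base $B$. For an integer point $v$ satisfying (3), they have exactly one integer solution: $y_{ip}=\lfloor y_i(v)/B^p\rfloor$, the variable $z_{ipd}$ indicates that digit $p$ of $y_i(v)$ equals $d$, and $\zeta_{ip}$ indicates that $y_i(v)\ge B^p$. We call these values of $(z,\zeta)$ the *digits of $v$*.

Constraints (4) and (5) contain $2n$ *groups* of nonnegative variables that sum to one. A *leaf* is a face of $S$ obtained by setting one variable of each group to one, say $\sigma_{ji_j\ell_j}=\varphi_{jr_j}=1$ for all $j$. There are at most $B^n$ leaves. The *matrix of the leaf* is the $n\times n$ matrix $G$ with rows $2^{-\ell_j}a_{i_j}$.

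**Lemma 1.** *Every vertex of $P$ extends to a point of $S$, and every vertex of $P_I$ extends to an integer point of $S$.*

*Proof.* For a vertex $v$ of $P$, take $\sigma_{j1K}=\varphi_{j0}=z_{ip0}=1$, $\bar v=v/q$, $w^\xi=\xi$, $\mu^\xi=0$, $y_{ip}=y_i(v)/B^p$ and $\zeta_{ip}=y_{ip}/2^K$.

Now let $v$ be a vertex of $P_I$. Let $\ell(i)$ be the least integer $\ell\ge0$ with $y_i(v)<2^\ell$. For a nonzero $u\in\mathbb Z^n$, the points $v+u$ and $v-u$ do not both lie in $P$. Hence some row $i$ satisfies
$$|a_iu|\ge y_i(v)+1>2^{\ell(i)-1}.$$
Among the scaled rows $2^{-\ell(i)}a_i$, choose $n$ whose determinant is largest in absolute value. Let $i_1,\dots,i_n$ be their indices, let $\ell_j=\ell(i_j)$, and let $G$ be the matrix they form. By Cramer's rule, each scaled row is a combination of the rows of $G$ with coefficients in $[-1,1]$. Therefore $\|Gu\|_1>1/2$ for every nonzero integer $u$, and $\operatorname{sv}(G)\ge1/(2n)$.

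Setting $\sigma_{ji_j\ell_j}=1$ satisfies (4), and (5), (7) and (8) have integer solutions. It remains to satisfy (6). Theorem 3 gives independent integer vectors $\pi^k$ with $\|G^{-\top}\pi^k\|_2\le2n^2$. Expand $\xi$ in this basis and round each coefficient to a nearest integer. This yields $w^\xi\in\mathbb Z^n$ with $w^\xi-\xi=G^\top\nu$ and $\|\nu\|_2\le n^3$. Let $\mu^\xi_{i_j}$ be $M2^{-\ell_j}\nu_j$ rounded toward zero, and let the other entries of $\mu^\xi$ be zero. Then (6) holds. $\square$

The formulation combines several copies of $S$. Let $J=(n+1)(2n+2)(K+1)$, and put
$$\rho_s=\frac{n^{s-1}}{(n+1)^s}\quad(1\le s\le J),\qquad\rho=1-\sum_s\rho_s=\Big(\frac n{n+1}\Big)^J.$$

**Lemma 2.** *Let $v^s$ denote the $v$-part of a point $\omega^s\in S$. Then*
$$R=\Big\{(x,\omega^1,\dots,\omega^J):\ \omega^1,\dots,\omega^J\in S,\quad b-Ax\ge\sum_{s=1}^J\rho_s(b-Av^s)\Big\}$$
*is a compact extended formulation of $P$, and it can be written down in polynomial time.*

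*Proof.* The claims on size and time follow from $K=O(n\log(2n\theta))$. Since $b-Av^s\ge0$, the projection of $R$ is contained in $P$.

Conversely, let $Q$ be $P$ or $P_I$, and let $x\in Q$. As $Q$ is pointed, $x$ is a convex combination of at most $n+1$ vertices of $Q$ plus a recession direction. One of the vertices, say $v^1$, has weight at least $1/(n+1)$. Thus $x=\frac1{n+1}v^1+\frac n{n+1}x^1$ with $x^1\in Q$. Repeating this step gives
$$x=\sum_s\rho_sv^s+\rho x^J,$$
with vertices $v^s$ of $Q$ and $x^J\in Q$. The last constraint of $R$ holds because $b-Ax^J\ge0$. By Lemma 1, every point of $P$ extends to a point of $R$, and every integer point of $P$ extends to an integer point of $R$. $\square$

We next show that the Chvátal procedure resolves every leaf in three rounds.

**Lemma 3.** *Let $F$ be a leaf with $F^{(3)}\ne\emptyset$. Then $v$ is constant on $F^{(3)}$, its value is an integer point of $P$, and $(z,\zeta)$ equals the digits of this point throughout $F^{(3)}$.*

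*Proof.* Let $G$ be the matrix of $F$. Suppose first that $\operatorname{sv}(G)\le1/(4n^4)$. Then there is a nonzero $u\in\mathbb Z^n$ with
$$\|Gu\|_2\le1/(4n^4)\qquad\text{and}\qquad\|u\|_\infty<2^{2K}.$$
Indeed, if $G$ is singular, it has a nonzero integer kernel vector with entries at most $\Delta$ in absolute value. Otherwise, a vector attaining $\operatorname{sv}(G)$ has $|a_{i_j}u|\le2^K$ for all $j$, so $\|u\|_\infty\le n\Delta2^K$ by Cramer's rule.

Choose $j$ with $u_j\neq0$, and write $u_j$ as $2^{p-1}$ times an odd integer. Then $\xi=2^{-p}e_j$ belongs to $\Xi$, and $u^\top\xi\in\frac12+\mathbb Z$. By (6), every point of $F$ satisfies
$$|u^\top(w^\xi-\xi)|\le n^3\|Gu\|_1+\frac{n\theta\|u\|_1}M\le\frac14+\frac18.$$
So $u^\top w^\xi$ stays strictly between two consecutive integers on $F$. This gives $F'=\emptyset$, a contradiction.

Hence $\operatorname{sv}(G)>1/(4n^4)$, and Theorem 3 gives independent integer vectors $\pi^k$ with $\|G^{-\top}\pi^k\|_2<4n^5$. Consider two points of $F$, with $v$-parts $v$ and $v'$. By (3) and (4), all entries of $G(v-v')$ lie in $(-1,1)$. Therefore $|(\pi^k)^\top(v-v')|<4n^6=q$. The residues in (5) are fixed on $F$, so $(\pi^k)^\top\bar v$ ranges over an interval of length less than one on $F$. It is therefore constant on $F'$. As the $\pi^k$ are independent, $\bar v$ and $v$ are constant on $F'$. They are integral because $F^{(2)}\neq\emptyset$.

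By (7), $0\le y_i(v)-B^py_{ip}\le B^p-1$ on $F'$. Hence $y_{ip}=\lfloor y_i(v)/B^p\rfloor$ on $F^{(2)}$, and $\sum_ddz_{ipd}$ equals digit $p$ of $y_i(v)$ there. For every other value of $d$ we have $z_{ipd}<1$ on $F^{(2)}$, and so $z_{ipd}=0$ on $F^{(3)}$. Finally, by (8), either $y_{ip}=0$ and $\zeta_{ip}=0$ on $F^{(2)}$, or $y_{ip}\geq1$ and $\zeta_{ip}\ge2^{-K}$ on $F^{(2)}$. In the second case $\zeta_{ip}=1$ on $F^{(3)}$. $\square$

Let $W\subseteq P\cap\mathbb Z^n$ be the set of points produced by Lemma 3. Then $|W|\le B^n$, and Lemma 1 shows that $W$ contains all vertices of $P_I$. A linear form in $(z,\zeta)$ is evaluated at a point of $W$ by substituting the digits of that point.

For $0\le j\le2n$, a *face of height $j$* is obtained from $S$ by setting one variable to one in each of the first $2n-j$ groups. The leaves have height $0$, and $S$ has height $2n$. The next lemma adapts the induction on faces used by Chvátal et al. (1989) and Eisenbrand and Schulz (2003).

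**Lemma 4.** *Let $g$ be a linear form in $(z,\zeta)$ with integer coefficients. Let $\gamma$, $\delta\ge0$ and $T\ge3$ be integers. If $g\ge\gamma$ on $W$ and $g\ge\gamma-\delta$ on $S^{(T)}$, then $g\ge\gamma$ on $S^{(T+4n+2\delta)}$.*

*Proof.* We show that $g\ge\gamma-\delta+i$ on $F^{(T+2j+2i)}$, for every face $F$ of height $j$ and $0\le i\le\delta$. This holds for $i=0$ by assumption and for $j=0$ by Lemma 3.

Let $i,j\ge1$, and put $s=T+2j+2i-2$ and $\beta=\gamma-\delta+i-1$. By induction, $g\ge\beta$ on $F^{(s)}$. Let $H$ be the possibly empty face of $F^{(s)}$ on which $g=\beta$. Setting any variable of the next group to one defines a face of height $j-1$. By induction, $g\ge\beta+1$ on its $s$th closure, which is its intersection with $F^{(s)}$. Hence every variable of that group is less than one on $H$, and is zero on $H'$.

These variables sum to one, so $H\cap F^{(s+1)}=H'=\emptyset$. Thus $g>\beta$ on the polytope $F^{(s+1)}$, and $g\ge\beta+1$ on $F^{(s+2)}$. $\square$

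Assume for the next two lemmas that $P_I\ne\emptyset$. Fix $c\in\mathbb R^n$ for which $\mathrm{LP}=\max_Pcx$ is finite, and put $\mathrm{IP}=\max_{P_I}cx$ and $h=\mathrm{LP}-\mathrm{IP}$. A basic optimal dual solution provides a set $I$ of at most $n$ rows and multipliers $\lambda_i>0$ such that
$$\mathrm{LP}-cx=\sum_{i\in I}\lambda_iy_i(x)\qquad\text{for all }x.\tag{9}$$
The right-hand side is at least $h$ on $P\cap\mathbb Z^n$. The proximity argument of Cook et al. (1986) shows that this remains true when the slacks are truncated.

**Lemma 5.** *Let $Y_i=\min\{h/\lambda_i,\ n\Delta\}$. Every $x\in P\cap\mathbb Z^n$ satisfies $\sum_{i\in I}\lambda_i\min\{y_i(x),Y_i\}\ge h$.*

*Proof.* If $\min\{y_i(x),Y_i\}=h/\lambda_i$ for some $i$, we are done. Otherwise, $\min\{y_i(x),Y_i\}=\min\{y_i(x),n\Delta\}$ for all $i\in I$.

Let $x^*$ maximize $cx$ over $P$, so that $y_i(x^*)=0$ for $i\in I$. Consider the cone of vectors $r$ such that, for every $i$, the number $a_ir$ is zero or has the sign of $a_i(x-x^*)$. This cone is pointed. Each extreme ray is generated by an integer vector $r$ of cofactors of $n-1$ rows of $A$, so $|a_ir|\le\Delta$ for all $i$. By Carathéodory's theorem, $x-x^*=\sum_k\alpha_kr^k$ with $\alpha\ge0$ and at most $n$ such generators. Put
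$$\hat x=x-\sum_k\lfloor\alpha_k\rfloor r^k=x^*+\sum_k(\alpha_k-\lfloor\alpha_k\rfloor)r^k.$$
Each $a_i\hat x$ lies between $a_ix^*$ and $a_ix$, so $\hat x\in P\cap\mathbb Z^n$. For $i\in I$ we have $y_i(\hat x)\le\min\{y_i(x),n\Delta\}$. Now apply (9) to $\hat x$. $\square$

**Lemma 6.** *Let $t\ge1$ be an integer and let $\tau=\min\{t,N\}$. Then $cv\le\mathrm{IP}+2^{-t}h$ holds on $S^{(T)}$ for some $T\le65nt\sqrt\tau$.*

*Proof.* We may assume that $h>0$. We first replace (9) by a form that involves few digits. For $i\in I$, let $p_i$ be the least integer $p\ge0$ with $B^p\ge Y_i$. Then $p_i\le K$ and $p_i\le\lceil N/\log B\rceil$. Put $k=2+\lceil t/\log B\rceil$ and $p_i^-=\max\{0,p_i-k\}$, and define
$$f=\sum_{i\in I}\lambda_i\Big(\sum_{p=p_i^-}^{p_i-1}B^p\sum_ddz_{ipd}+B^{p_i}\zeta_{ip_i}\Big).$$
By (7), (8) and (9),
$$f\le\mathrm{LP}-cv\quad\text{on }S.\tag{10}$$

At a point of $W$, the $i$th bracket would be at least $\min\{y_i(v),Y_i\}$ if the positions below $p_i^-$ were included. Such positions exist only when $p_i>k$. In that case $B^{p_i-1}<h/\lambda_i$, so omitting them lowers $f$ by less than
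$$\lambda_iB^{p_i-k}<hB^{1-k}\le2^{-t}h/(2n).$$
Lemma 5 gives the first inequality below. The second follows from (10), because $W$ contains an optimal vertex of $P_I$:
$$(1-2^{-t-1})h\le\min_Wf\le h.\tag{11}$$

Put $D=n(3+\lceil\tau/\log B\rceil)$, and note that $D\le5nt$. The variables that occur in $f$ are nonnegative and sum to at most $D$ on $S$. At a point of $W$, at most $D$ of them are one and the others are zero. Let
$$E=\min\Big\{D,\ \big\lceil\sqrt{2D\ln(4B^n)}\big\rceil\Big\}.$$
For any subset of these variables, there is a sum $\chi$ over that subset, with coefficients $\pm1$, such that $|\chi|\le E$ on $W$. This is clear if $E=D$. Otherwise choose the signs independently at random. By the inequality of Hoeffding (1963), a given point of $W$ has $|\chi|>E$ with probability at most $2\exp(-E^2/2D)\le1/(2B^n)$, and $|W|\le B^n$.

We have $E\le6n\sqrt\tau$. Indeed, if $\tau\le\log B$, then $E\le D=4n$. If $\tau>\log B$, then $D\le5n\tau/\log B$ and $\ln(4B^n)\le2n\log B$, so $E\le n\sqrt{20\tau}+1$.

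Now let $\eta=h/(2^{t+1}D)$, and obtain $g_0$ by rounding down the coefficients of $f/\eta$. Given $g_j$, let $\chi_j$ be a signed sum as above over the variables whose coefficient in $g_j$ is odd. Define $g_{j+1}$ by
$$g_j=2g_{j+1}+\chi_j\qquad(0\le j<t).$$
All the $g_j$ have nonnegative integer coefficients. Put $\gamma_j=\min_Wg_j$. Rounding loses at most $D$ at any point of $W$, so (11) gives
$$2D(2^t-1)\le\gamma_0\le2^{t+1}D.$$
Also $|\gamma_j-2\gamma_{j+1}|\le E$, and hence $\gamma_t\le2^{-t}\gamma_0+E\le3D$.

On $S$ we have $g_t\ge0$ and $\chi_j\ge-D$. Lemma 4, with $\delta=3D$, shows that
$$g_t\ge\gamma_t\qquad\text{and}\qquad\chi_j\ge-E\ \text{ for all }j$$
hold after $3+4n+6D$ rounds. From then on, whenever $g_{j+1}\ge\gamma_{j+1}$ holds on the current closure, so does
$$g_j\ge2\gamma_{j+1}-E\ge\gamma_j-2E.$$
By Lemma 4, another $4n+4E$ rounds yield $g_j\ge\gamma_j$. Thus $g_0\ge\gamma_0$ holds on $S^{(T)}$ for
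$$T=3+4n+6D+t(4n+4E)\le65nt\sqrt\tau.$$
On this closure, (10) gives $\mathrm{LP}-cv\ge\eta g_0\ge\eta\gamma_0\ge(1-2^{-t})h$. $\square$

We can now prove the main result.

**Theorem 4.** *Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be nonempty, with $(A,b)$ integral and $\operatorname{rank}A=n$. Let $\Delta$ be the largest absolute subdeterminant of $A$, and let $\theta$ be the largest absolute entry of $(A,b)$. The compact extended formulation $R$ of Lemma 2 has the following properties.*

*(i) Its projected Chvátal rank is $O(n^2\log^{3/2}(2n\Delta))$, and in particular $O(n^{7/2}\log^{3/2}(2n\theta))$.*

*(ii) If $P_I\neq\emptyset$, then for every integer $t\ge1$ there is $T=O(nt^{3/2})$ such that*
$$\max_{R^{(T)}}cx-\max_{P_I}cx\le2^{-t}\Big(\max_Pcx-\max_{P_I}cx\Big)$$
*for every $c$ whose maximum over $P$ is finite.*

*The implied constants are absolute.*

*Proof.* The case $P_I=\emptyset$ is covered by Theorem 5 below, so assume that $P_I\ne\emptyset$. The constraints of $S$ are among those of $R$. By induction on $T$, every point of $R^{(T)}$ therefore has $\omega^s\in S^{(T)}$ for all $s$.

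Combine the rows of the last constraint of $R$ with the multipliers $\lambda_i$ in (9). By Lemma 6, after at most $65nt\sqrt{\min\{t,N\}}$ rounds,
$$\mathrm{LP}-cx\ge\sum_s\rho_s(\mathrm{LP}-cv^s)\ge(1-\rho)(1-2^{-t})h,$$
and hence
$$cx\le\mathrm{IP}+(2^{-t}+\rho)h.\tag{12}$$
Let $t^*=\lceil(2n+2)N\rceil$. Since $N\le K+1$, the choice of $J$ gives $\rho\le\exp(-J/(n+1))\le2^{-t^*}$.

To prove (i), let $c$ be the normal of an inequality in Theorem 2(c). Its maximum over $P$ is finite, because $P$ and $P_I$ have the same recession cone. By Theorem 2(b),
$$h\le n^{2n+2}\Delta^{n+1}\le2^{t^*}/16.$$
So (12) with $t=t^*$ gives $cx\le\mathrm{IP}+1/8$. Since $c$ and $\mathrm{IP}$ are integral, one more round gives $cx\le\mathrm{IP}$.

After at most $65nt^*\sqrt N+1=O(n^2N^{3/2})$ rounds, the projection is thus contained in $P_I$. It contains $P_I$ by Lemma 2. The second bound in (i) follows from $\Delta\le(n\theta)^n$.

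To prove (ii), apply (12) with $t+1$ in place of $t$ when $t<t^*$. When $t\ge t^*$, we also have $t\ge N$, and the proof of (i) shows that the gap vanishes after at most $65nt^{3/2}+1$ rounds. $\square$

We do not know whether the exponent $3/2$ in (i) is best possible for compact extended formulations.

## 4. Integer-Free Polyhedra

When $P_I=\emptyset$, Cook et al. (1987) bounded the Chvátal rank of $P$ by a function of the dimension. Cornuéjols and Patil (2024, Theorem 4) showed that their formulation becomes empty after $O(n^2\log(n\theta))$ rounds. What matters in such a statement is that the formulation is built without knowing whether $P_I$ is empty; otherwise one could simply add a variable fixed at $1/2$.

Our formulation is built in the same way for every $P$, and here the bound applies to its Chvátal rank in its own space. The proof follows the argument of Bockmayr et al. (1999) for the cube, with groups in place of coordinates.

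**Theorem 5.** *Let $P$ be as in Theorem 4, and suppose that $P_I=\emptyset$. Then $R^{(2n+3)}=\emptyset$.*

*Proof.* We show that $F^{(j+3)}=\emptyset$ for every face $F$ of $S$ of height $j$. For $j=0$ this follows from Lemma 3, since $P$ has no integer point. For $j\ge1$, the induction hypothesis shows that every variable of the next group is less than one on $F^{(j+2)}$. All of them are therefore zero on $F^{(j+3)}$, although they sum to one, so $F^{(j+3)}$ is empty. Taking $j=2n$ gives $S^{(2n+3)}=\emptyset$, and hence $R^{(2n+3)}=\emptyset$. $\square$
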